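# STEERING A CONTINUUM OF AGENTS IN MDPS: SHARP THRESHOLDS IN THE PAYMENT CAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study when a principal can efficiently find contracts that move a continuum of agents along a prescribed trajectory of state distributions. Actions are hidden, payments are nonnegative and capped, offers depend only on the date and current state, and ties favor the principal. We ask by what factor $\rho$ the cap must be raised to make exact implementation tractable. Computational statements concern finite action sets and a fixed rational discount factor $\lambda$.

For every finite horizon $T$, we determine the threshold $\rho_T$. Linear programming achieves this factor, and every smaller factor is NP-hard. The same number is the worst-case increase in the cap needed to dispense with history-dependent contracts. For holding a distribution fixed forever, with $0<\lambda<1$, there are four regimes. The problem is undecidable at $\rho=1$, PSPACE-complete for $1<\rho<1+2\lambda/(1-\lambda^2)$, NP-complete for $1+2\lambda/(1-\lambda^2)\le\rho<1+2\lambda/(1-\lambda)$, and polynomial-time solvable thereafter. In the first regime, seven states can require infinitely many payment vectors. In the last, one stationary contract suffices.

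## 1 INTRODUCTION

A platform that pays many providers for observable outcomes may need a specified fraction of them in each state at each date. Anonymous (2027) models this task with hidden actions, a payment cap, and *repooled* contracts, whose offers ignore an agent's past. That paper proves that finitely many payment-action pairs suffice over a finite horizon. It leaves open whether the resulting finite-dimensional problem can be solved efficiently.

The obstacle is that the actions induced tomorrow determine the rents attached to tomorrow's states. Those rents can oppose today's incentives, and a capped payment may be too small to offset them. Suppose, then, that a target is feasible with cap $1$ and the platform will accept cap $\rho$. It still insists on the exact trajectory and on exact best responses. How large must $\rho$ be before a contract can be found efficiently, and how simple can that contract be?

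We find the exact computational threshold for every finite horizon. We also extend the model to an infinite horizon with a constant target and classify that problem for every $\rho\ge1$.

Our upper bounds shift rents between dates without changing any best response. Our lower bounds use population flows to impose linear equations on action frequencies within a date, and use rents to carry information between dates. An incorrect solution of the encoded problem forces the principal to offset rents of the greatest possible size. The cap needed to do so matches the upper bounds.

### 1.1 Our contributions

**The finite-horizon threshold.** We give an explicit factor $\rho_T$, equal to $2T-2\sqrt T+O(1)$ without discounting. A polynomial-time algorithm either implements the target with a repooled contract of cap $\rho_T$ or certifies that no history-dependent contract of cap $1$ implements it. Every smaller factor is NP-hard to achieve, even against repooled contracts, and is impossible in general against history-dependent ones (Theorem 3.1).

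**Four regimes for a constant target.** For an infinite horizon and $n$ states, Theorem 3.2 gives the following classification. The last column concerns targets that are feasible with cap $1$.

| Cap factor | Complexity | Contracts |
|---|---|---|
| $\rho=1$ | undecidable | infinitely many offers can be necessary |
| $1<\rho<1+\frac{2\lambda}{1-\lambda^2}$ | PSPACE-complete | period $2^{O(n)}$ suffices; $2^{n^{\Omega(1)}}$ can be necessary |
| $1+\frac{2\lambda}{1-\lambda^2}\le\rho<1+\frac{2\lambda}{1-\lambda}$ | NP-complete | period two suffices |
| $\rho\ge1+\frac{2\lambda}{1-\lambda}$ | polynomial time | period one suffices |

**Expected payment.** For fixed $n$ and a finite horizon, we give an additive approximation scheme that uses a slightly larger cap. For variable $n$, approximation within $n^{1-\varepsilon}$ is NP-hard with two dates, under any constant increase in the cap (Proposition 3.3).

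### 1.2 Related work

**Dynamic contracts.** The closest computational result is due to Bollini et al. (2024). For a principal maximizing utility in an MDP, they show that Markov policies are NP-hard to approximate within some constant, and they efficiently approximate the best history-dependent policy. Zhang & Fang (2026) prove APX-hardness for two-stage delegation. Zhang & Conitzer (2021) show that memoryless mechanisms can lose an unbounded factor when states are private. These works do not prescribe a population trajectory or identify a threshold in the cap.

**Bounded payments and their timing.** Saig et al. (2023) minimize the largest payment needed to induce an action in one period. Chen et al. (2024) study the loss from bounding static contracts. Our repricing step is a form of potential-based shaping (Ng et al., 1999) and is related to the replacement of long-term contracts by short-term ones (Fudenberg et al., 1990). We take the common-shift invariance and the $2n-1$ support count from Anonymous (2027). What is new here is the choice of potentials and the proof that the resulting caps are optimal.

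**Tools for the lower bounds.** We use the local distributions of Sherali & Adams (1990). Lemma B.2 is an elementary relative of the combinatorial gap theorem of Barto & Kozik (2022), proved by familiar conditioning and flat-extension arguments. The undecidability proof starts from Hooper (1966) and the standard encoding of Turing machines by planar affine maps (Blondel et al., 2001; Kari, 2008).

## 2 MODEL

We use the model of Anonymous (2027) with one type. Targets and contracts in that model are specified separately for each type, so our upper bounds apply type by type.

**Notation.** Write $\mathbf e_s$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $x^+=\max\{x,0\}$. Vector inequalities are coordinatewise.

### 2.1 Dynamics and repooled contracts

The state space $\Omega$ has $n$ elements. At state $s$, an agent privately chooses $a$ from a nonempty compact set $A_s$, receives $b_s(a)$, and moves according to $P_s(a)\in\Delta(\Omega)$. Both maps are continuous. Decision dates are $1,\dots,T$, and the discount factor is $\lambda\in(0,1]$. We allow $T=\infty$ when $\lambda<1$, in which case conditions at date $T+1$ are omitted. Define
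$$V_s(w):=\max_{a\in A_s}\{b_s(a)+P_s(a)\cdot w\},$$
and let $\mathrm{BR}_s(w)$ be the set of maximizers. The function $V_s$ is monotone, and
$$V_s(w+c\mathbf 1)=V_s(w)+c,\qquad \mathrm{BR}_s(w+c\mathbf 1)=\mathrm{BR}_s(w).\tag{2.1}$$

A *stage contract* with cap $C$ assigns to each state a distribution over pairs $(f,a)\in[0,C]^\Omega\times A_s$. The agent sees the offer $f$ and is paid $f(s')$ on reaching $s'$. Given a stage contract for each date, the continuation values are the unique bounded solution of
$$\Psi_t(s)=\mathbb E_{t,s}\,V_s(f+\lambda\Psi_{t+1}),\qquad \Psi_{T+1}=0.\tag{2.2}$$
These stage contracts form a *$C$-implementation* of the target $(\mu_t)$ if, at every date and state, $a\in\mathrm{BR}_s(f+\lambda\Psi_{t+1})$ almost surely, and
$$\mu_{t+1}=\sum_s\mu_t(s)\,\mathbb E_{t,s}P_s(a).\tag{2.3}$$
For finite $T$, the expected payment is $W=\sum_{t,s}\mu_t(s)\,\mathbb E_{t,s}[P_s(a)\cdot f]$. Let $\mathrm{OPT}$ be its minimum over $1$-implementations. Scaling all payoffs scales caps and payments equally, so the reference cap $1$ is a normalization.

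Let $Z_t$ be the continuation values under zero payments, and put
$$H_t:=\sum_{i=0}^{T-t}\lambda^i,\qquad H_{T+1}:=0.$$
Every contract with cap $C$ has $Z_t\le\Psi_t\le Z_t+CH_t\mathbf 1$. For $T=\infty$, write $Z_t=Z$ and $H_t=H=1/(1-\lambda)$.

### 2.2 History-dependent contracts

A *history-dependent contract* draws an offer and a message at each date. Their law may depend on the agent's states so far and on her earlier offers and messages. The agent observes both and follows an optimal strategy selected by the principal. The contract implements the target if her date-$t$ state has law $\mu_t$ for every $t$. We reserve the term $C$-implementation for repooled contracts.

### 2.3 The decision problem

A *finite instance* has explicitly listed finite action sets, rational primitives, and a rational target. For $T=\infty$, the target is constant: $\mu_t=\mu$. Fix $T$ and rational numbers $\lambda$ and $\rho\ge1$.

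**Definition 2.1.** *The problem $\mathrm{Gap}(\rho)$ asks to accept finite instances that have a $1$-implementation and to reject those that have no $\rho$-implementation.*

This promise problem belongs to a complexity class if some language in that class separates its two cases.

We use two simplifications. First, with finite action sets, all offers paired with one action at a given date and state can be replaced by their conditional mean. This is valid because $\{w:a\in\mathrm{BR}_s(w)\}$ is convex and $V_s$ is affine on it. Second, our finite-horizon constructions may use date-dependent primitives. Recording the date in the state removes that dependence and multiplies $n$ by $T+1$.

## 3 SHARP THRESHOLDS FOR POPULATION IMPLEMENTATION

Define
$$\rho_T:=\sup_{j\in\mathbb N,\ 1\le j\le T}\ \frac{H_1+2\sum_{t=2}^{j}\lambda^{t-1}H_t}{\sum_{t=1}^{j}\lambda^{t-1}}.\tag{3.1}$$

**Theorem 3.1.** *Fix a finite $T\ge2$ and a rational $\lambda\in(0,1]$.*

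*(i) Every target implemented by a history-dependent contract with cap $1$ has a $\rho_T$-implementation using at most $2n-1$ payment-action pairs per date. For finite instances, a polynomial-time algorithm either finds such a $\rho_T$-implementation or certifies that no history-dependent contract with cap $1$ implements the target.*

*(ii) For $1\le\rho<\rho_T$, the problem $\mathrm{Gap}(\rho)$ is NP-hard. It is NP-complete if also $\rho>1$.*

*(iii) For $1\le\rho<\rho_T$, some finite instance is implemented by a history-dependent contract with cap $1$ but has no $\rho$-implementation.*

The proof is given in Appendices A–C.

**Implications of Theorem 3.1.** Unless $\mathrm P=\mathrm{NP}$, the factor lost to efficient computation equals the factor lost to repooling. For two dates, $\rho_2=(1+3\lambda)/(1+\lambda)$. For $\lambda=1$,
$$\rho_T=2T+1-\min_{1\le j\le T}\,(j+T/j).$$
The algorithm treats dates separately before repricing, and its running time is polynomial in $T$ as well.

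For $T=\infty$, formula (3.1) gives one threshold. A second, smaller one also appears:
$$\rho_{\mathrm{alt}}:=1+\frac{2\lambda}{1-\lambda^2}\ <\ \rho_\infty=1+\frac{2\lambda}{1-\lambda}.$$

**Theorem 3.2.** *Let $T=\infty$, fix a rational $\lambda\in(0,1)$, and consider constant targets.*

*(i) $\mathrm{Gap}(1)$ is undecidable, even with seven states. Some finite seven-state instance has a $1$-implementation, but none using finitely many payment vectors.*

*(ii) For $1<\rho<\rho_{\mathrm{alt}}$, $\mathrm{Gap}(\rho)$ is PSPACE-complete. Every $1$-implementable target has a $\rho$-implementation of period at most $(1+2H/(\rho-1))^n$. For some $c=c(\lambda,\rho)>0$ and infinitely many $n$, there are $1$-implementable instances whose $\rho$-implementations all use at least $2^{n^c}$ distinct stage contracts.*

*(iii) For $\rho_{\mathrm{alt}}\le\rho<\rho_\infty$, $\mathrm{Gap}(\rho)$ is NP-complete. Every $1$-implementable target has a $\rho_{\mathrm{alt}}$-implementation of period at most two.*

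*(iv) For $\rho\ge\rho_\infty$, $\mathrm{Gap}(\rho)$ is solvable in polynomial time. Every target implemented by a history-dependent contract with cap $1$ has a stationary $\rho_\infty$-implementation with at most $2n-1$ pairs.*

The proof is completed in Appendix E.

**Implications of Theorem 3.2.** At $\lambda=1/2$, the boundaries are $1$, $7/3$, and $3$. Alternating between two stage contracts suffices at cap $7/3$, whereas every fixed smaller cap can require superpolynomially many. Part (i) shows that the sufficiency of finitely many contracts does not extend to an infinite horizon, even when the primitives and target never change.

The NP- and PSPACE-hardness results hold under any tie-breaking rule, because their positive instances are implemented with unique best responses.

These theorems control the largest payment. The next result addresses the expected payment.

**Proposition 3.3.** *Consider finite instances with finite $T$ and a fixed rational $\lambda\in(0,1]$.*

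*(i) Given a $1$-implementable target and a rational $\delta>0$, one can find a $(1+\delta)$-implementation with $W\le\mathrm{OPT}+\delta T$. The algorithm solves at most $T(1+2H_1/\delta)^{2n}$ linear programs of polynomial size and one shortest-path problem.*

*(ii) Fix $T=2$, $\rho\ge1$, and $\varepsilon\in(0,1)$. Given $B>0$, it is NP-hard to distinguish instances with $\mathrm{OPT}\le B$ from those with no $\rho$-implementation satisfying $W\le n^{1-\varepsilon}B$.*

The proof is given in Appendix C.

**Implications of Proposition 3.3.** A small number of states permits near-optimal payment with the exact trajectory and exact incentives. With many states, a larger cap makes feasibility tractable but leaves the minimum payment hard to approximate.

## 4 CONCLUSION

We determined how much the payment cap must grow before exact population control becomes tractable. Over a finite horizon, this factor also measures the worst-case value of remembering agents' histories. For a constant target over an infinite horizon, two explicit thresholds separate the PSPACE-complete, NP-complete, and polynomial regimes, while the problem at the original cap is undecidable.

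The NP- and PSPACE-hard instances have actions with very similar transition laws. We do not know the thresholds when actions must be statistically well separated. The least cap that always permits a stationary contract for a $1$-implementable target also remains open. Theorem 3.2 places it between $\rho_{\mathrm{alt}}$ and $\rho_\infty$.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been formally verified.

## REFERENCES

Anonymous. Optimal control of a continuum of agents in MDPs: The power of finitely many contracts. Submission to ICLR, 2027.

L. Barto and M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. *SODA*, 2022. arXiv:2107.09423.

V. Blondel, O. Bournez, P. Koiran, C. Papadimitriou, and J. Tsitsiklis. Deciding stability and mortality of piecewise affine dynamical systems. *Theoretical Computer Science*, 255, 2001.

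M. Bollini, F. Bacchiocchi, M. Castiglioni, A. Marchesi, and N. Gatti. Contracting with a reinforcement learning agent by playing trick or treat. arXiv:2410.13520, 2024.

Y. Chen, Z. Chen, X. Deng, and Z. Huang. Are bounded contracts learnable and approximately optimal? arXiv:2402.14486, 2024.

D. Fudenberg, B. Holmström, and P. Milgrom. Short-term contracts and long-term agency relationships. *Journal of Economic Theory*, 51, 1990.

P. Hooper. The undecidability of the Turing machine immortality problem. *Journal of Symbolic Logic*, 31, 1966.

J. Kari. On the undecidability of the tiling problem. *SOFSEM*, 2008.

A. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.

E. Saig, I. Talgam-Cohen, and N. Rosenfeld. Delegated classification. *NeurIPS*, 2023. arXiv:2306.11475.

H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3, 1990.

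H. Zhang and V. Conitzer. Automated dynamic mechanism design. *NeurIPS*, 2021. arXiv:2105.06008.

Y. Zhang and Z. Fang. The power of information for intermediate states in contract design. arXiv:2604.15636, 2026.

## A REPRICING AND THE UPPER BOUNDS

This appendix proves all the upper bounds. We first choose total incentives and then split them into payments and continuation values.

A *stage plan* at date $t$ assigns to each state a distribution over pairs $(w,a)$, with $w$ bounded and $a\in\mathrm{BR}_s(w)$, whose actions satisfy (2.3). Its value is $U(s)=\mathbb E_s V_s(w)$. It is *boxed* if $w\in\lambda Z_{t+1}+[0,H_t]^\Omega$ almost surely. By monotonicity and (2.1), the rent $R:=U-Z_t$ of a boxed plan lies in $[0,H_t]^\Omega$.

For finite instances, consider plans with $w$ in a given box $[\underline w,\overline w]$. Let $\theta_{s,a}$ be the probability of action $a$ at state $s$, and let $y_{s,a}$ be $\theta_{s,a}$ times its vector $w$. These plans are described by nonnegativity and normalization of $\theta$, equation (2.3), and
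$$\theta_{s,a}\underline w\le y_{s,a}\le\theta_{s,a}\overline w,\qquad \theta_{s,a}\big(b_s(a)-b_s(a')\big)+\big(P_s(a)-P_s(a')\big)\cdot y_{s,a}\ge0\quad(a'\in A_s).\tag{A.1}$$
All constraints are linear, as is $U(s)=\sum_a[\theta_{s,a}b_s(a)+P_s(a)\cdot y_{s,a}]$. The vectors $Z_t$ are MDP values and can be computed in polynomial time.

**Lemma A.1.** *Take a stage plan with value $U_t$ at each date, a bounded sequence of vectors $\Phi_t$ with $\Phi_{T+1}=0$, and a bounded sequence of numbers $m_t$. For a pair $(w,a)$ at $(t,s)$, put*
$$g:=w-\lambda\Phi_{t+1}+\big(\Phi_t(s)-U_t(s)\big)\mathbf 1.$$
*If $g\in[m_t,m_t+C]^\Omega$ almost surely for all $t,s$, then the pairs $(g-m_t\mathbf 1,a)$ form a $C$-implementation. The best-response set at each such offer is $\mathrm{BR}_s(w)$.*

*Proof.* Let $k_t=\sum_{\tau=t}^T\lambda^{\tau-t}m_\tau$ and $\Psi_t=\Phi_t-k_t\mathbf 1$. For $f=g-m_t\mathbf 1$,
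$$f+\lambda\Psi_{t+1}=w+\big(\Psi_t(s)-U_t(s)\big)\mathbf 1.$$
By (2.1), $\Psi$ solves (2.2) and the best responses are as stated. Actions, and hence flows, are unchanged. □

**Lemma A.2.** *Theorem 3.1(i) and Theorem 3.2(iv) hold.*

*Proof.* Take a history-dependent contract with cap $1$ that implements the target. Fix a history through the date-$t$ offer $f$ and message. Let $v(s')$ be the agent's optimal continuation value after reaching $s'$. It does not depend on her hidden actions, and $Z_{t+1}\le v\le Z_{t+1}+H_{t+1}\mathbf 1$. Her action is almost surely a best response to $w=f+\lambda v$. The law of $(w,a)$ conditional on the current state is therefore a boxed plan. At zero-mass states, use $w=\lambda Z_{t+1}$ and any best response.

Boxed plans thus exist at every date. For finite instances, (A.1) finds them or certifies that one is missing. It remains to convert arbitrary boxed plans into a contract.

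Carathéodory's theorem makes each distribution finite while preserving its mean transition. A basic solution of the $n$ normalization equations and $n-1$ flow equations then leaves at most $2n-1$ pairs per date. Let $R_t$ be the rents of these reduced plans.

For finite $T$, set $\beta_{T+1}=0$ and $\beta_t=(2H_t-\rho_T+\lambda\beta_{t+1})^+$. Then
$$\beta_t=\max_{0\le j\le T-t+1}\ \sum_{i=0}^{j-1}\lambda^i(2H_{t+i}-\rho_T).$$
For $j\ge1$, this sum minus $H_t$ equals
$$H_t+2\sum_{i=1}^{j-1}\lambda^iH_{t+i}-\rho_T\sum_{i=0}^{j-1}\lambda^i,$$
which is nonpositive by (3.1) and $H_{t+i}\le H_{1+i}$. Hence $0\le\beta_t\le H_t$.

Choose $\Phi_t=Z_t+(\beta_t/H_t)R_t$. Then
$$g=(w-\lambda Z_{t+1})-\lambda(\Phi_{t+1}-Z_{t+1})-(1-\beta_t/H_t)R_t(s)\mathbf 1.$$
Its coordinates lie in $[\beta_t-H_t-\lambda\beta_{t+1},\,H_t]$. This interval has length at most $\rho_T$, so Lemma A.1 applies.

For $T=\infty$, repeat one boxed plan and take $\Phi_t=U$. Now $g=(w-\lambda Z)-\lambda R$ has coordinates in $[-\lambda H,H]$, an interval of length $\rho_\infty$. The resulting contract is stationary. □

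**Lemma A.3.** *For $T=\infty$, every $1$-implementable constant target has a $\rho_{\mathrm{alt}}$-implementation of period at most two. Moreover, $\mathrm{Gap}(\rho_{\mathrm{alt}})$ is in NP.*

*Proof.* Call two stage plans *linked* if the second is boxed, with value $U^{\mathrm e}$, and the first has $w\in\lambda U^{\mathrm e}+[0,1]^\Omega$. Dates $1$ and $2$ of a $1$-implementation give linked plans.

Given linked plans, use the first at odd dates and the second at even dates. The first is also boxed; let $R^{\mathrm o}$ be its rent. Put $\alpha=(1-\lambda)/(1+\lambda)$. Choose $\Phi_t=Z+\alpha R^{\mathrm o}$ at odd dates and $\Phi_t=U^{\mathrm e}$ at even dates. Then
$$g=\begin{cases}(w-\lambda U^{\mathrm e})-(1-\alpha)R^{\mathrm o}(s)\mathbf 1,&t\text{ odd},\\ (w-\lambda Z)-\lambda\alpha R^{\mathrm o},&t\text{ even}.\end{cases}$$
The coordinates lie in $[-(1-\alpha)H,1]$ and $[-\lambda\alpha H,H]$, respectively. Both intervals have length $\rho_{\mathrm{alt}}$, so Lemma A.1 gives the contract.

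For membership in NP, guess the actions used by the first plan. Describe the second plan by (A.1). For each guessed action, introduce a vector $w$ and a separate probability. The box and best-response conditions are linear in $w$ and $U^{\mathrm e}$, while the flow conditions involve only the probabilities. One linear program therefore checks whether linked plans exist with these actions. □

**Lemma A.4.** *Proposition 3.3(i) holds. For $\delta>0$, $\mathrm{Gap}(1+\delta)$ is in NP for finite $T$ and in PSPACE for $T=\infty$. In the latter case, every $1$-implementable constant target has a $(1+\delta)$-implementation of period at most $(1+2H/\delta)^n$.*

*Proof.* Put $\xi=\delta/2$. The date-$t$ vertices of a graph are the points of $Z_t+(\xi\mathbb Z\cap[0,H_t])^\Omega$. Join $\Phi$ to a next-date vertex $\Phi'$ if some stage plan satisfies
$$w-\lambda\Phi'\in[0,1+\xi]^\Omega,\qquad U-\Phi\in[0,\xi]^\Omega.$$
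For finite instances, this is a linear feasibility problem.

Rounding down the values of a $1$-implementation gives a path through all dates. Conversely, any such path has $g\in[-\xi,1+\xi]^\Omega$. It gives a $(1+\delta)$-implementation by Lemma A.1, with $m_t=-\xi$.

For finite $T$, the path is an NP certificate. The expected payment of the offers $g+\xi\mathbf 1$ is linear in the variables of (A.1). Give each edge the minimum of this payment as its length. Along the rounded path of an optimal implementation, the original plans give $g+\xi\mathbf 1\le f+\delta\mathbf 1$. A shortest path thus costs at most $\mathrm{OPT}+\delta T$.

For $T=\infty$, the graph does not depend on the date. It has an infinite path exactly when it has a simple cycle, which gives the period bound. A cycle can be guessed one vertex at a time in polynomial space, and $\mathrm{NPSPACE}=\mathrm{PSPACE}$. □

## B REGISTER SYSTEMS AND LOCAL DISTRIBUTIONS

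This appendix develops the tools shared by the NP- and PSPACE-hardness proofs. A *register system* consists of the following data.

- A finite set $X$ of registers and a map $\pi:X\to X$.
- A partition of $X$ into blocks of size at least two, each with a finite nonempty set of *modes*.
- Homogeneous linear equations, with coefficients in $\{0,\pm1\}$, on the blocks' mode probabilities.
- For each register and mode of its block, a list of *tests* $w(x)-w(y)\ge c$, with distinct $x,y\in X$ and rational $c\in[0,H_1]$. For finite $T$, the lists may depend on the date.

Fix a rational $C\ge1$ and put $M=(C+1)H_1$. A *$(C,\gamma)$-run* specifies, at each date, mode distributions $\theta_{t,B}$ solving the equations, offers $f_{t,s,a}\in[0,C]^X$, and values $\Psi_t\in[0,(C+1)H_t]^X$, with $\Psi_{T+1}=0$. Write $w_{t,s,a}=f_{t,s,a}+\lambda\Psi_{t+1}\in[0,M]^X$. For each register $s$ in block $B$, we require
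$$\Big|\Psi_t(s)-\sum_a\theta_{t,B}(a)\,w_{t,s,a}(\pi s)\Big|\le\gamma.\tag{B.1}$$
Whenever $\theta_{t,B}(a)>0$, the vector $w_{t,s,a}$ must also pass the tests of $(s,a)$ with error at most $\gamma$. A *pure run* is a $(1,0)$-run whose mode distributions are point masses.

**Lemma B.1.** *Given a register system and a rational $\gamma\in(0,1)$, one can construct in polynomial time a finite instance with $\Omega\supseteq X$ and a constant target, with the following properties.*

*(i) A pure run yields a $(1+\gamma)$-implementation with unique best responses.*

*(ii) A $C$-implementation yields a $(C,\gamma)$-run with the same values on $X$. Its date-$t$ stage contract determines the distributions $\theta_{t,B}$.*

*Proof.* Give each register its own mode distribution $\theta_s$, and write the given equations using one representative per block. For every ordered pair of distinct registers $s,s'$ in a block and every mode $a$, add the equation $\theta_s(a)-\theta_{s'}(a)=0$. Write all equations as
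$$\sum_{s,a}L_j(s,a)\theta_s(a)=0,\qquad j\in J.$$

Let $\Omega=X\cup\{j^+,j^-:j\in J\}\cup\{\bot\}$, and extend $\pi$ by the identity. Set
$$\eta=\frac{\gamma}{6M},\qquad\eta_1=\frac{\eta^2}{2n^2},\qquad\eta_2=\frac{\eta_1}{4M},\qquad\zeta=\frac{\gamma}{4M}.$$
The target $\mu$ is the stationary distribution of the chain $Q_s=(1-\eta)\mathbf e_{\pi s}+(\eta/n)\mathbf 1$. In particular, $\mu(s)\ge\eta/n$.

A state outside $X$ has one action, with payoff $0$ and transition $Q_s$. A register has a *main action* for each mode $a$, with payoff $0$ and transition
$$P_s(a)=Q_s+\frac{\eta_1}{\mu(s)}\sum_jL_j(s,a)(\mathbf e_{j^+}-\mathbf e_{j^-}).$$
Each test $w(x)-w(y)\ge c$ of $(s,a)$ adds a *shadow action*, with payoff $\eta_2(c-\gamma/2)$ and transition
$$P_s(a)+\eta_2\big(\mathbf e_y-\mathbf e_x+\zeta(\mathbf e_\bot-\mathbf e_y)\big).$$
These are probability vectors because $\eta_1/\mu(s)$ and $\eta_2$ are at most $\eta/(2n)$.

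Two estimates hold for $w\in[0,M]^\Omega$. Every non-shadow action satisfies
$$|P_s(a)\cdot w-w(\pi s)|\le3\eta M=\gamma/2.\tag{B.2}$$
The advantage of a main action over one of its shadows is
$$\eta_2\big(w(x)-w(y)-c+\gamma'\big)\quad\text{for some }\gamma'\in[\gamma/4,3\gamma/4].\tag{B.3}$$

For (ii), merge offers paired with the same action. Every state has a zero-payoff action and all payoffs are at most $1$, so $0\le\Psi_t(s)\le(C+1)H_t$. Each action at $s$ reaches $\bot$ with probability at least $Q_s(\bot)$, with strict inequality exactly for shadows. Since $\mu$ is stationary for $Q$ and has full support, no shadow is used. The flow into $j^+$ now gives equation $j$. Estimates (B.2) and (B.3) give (B.1) and the tests.

For (i), let $\Phi_t$ be the values of the pure run, extended by zero outside $X$. Consider a register $s$ in mode $a$, and choose an equation $j$ of the form $\theta_s(a)-\theta_{s'}(a)=0$. Extend the run's offer $f$ by paying $1$ at $j^+$ and $0$ at all other new states. At origins outside $X$, take $f=0$. Put $w=f+\lambda\Phi_{t+1}$.

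The main action $a$ beats every other main action by $\eta_1/\mu(s)\ge\eta_1$. By (B.3), it strictly beats its own shadows, and any other shadow gains at most $2M\eta_2=\eta_1/2$ over its main action. Thus $a$ is the unique best response. The equations make the flow perturbations cancel, so $\mu$ is preserved.

By (B.2), $|U_t(s)-\Phi_t(s)|\le\gamma/2$. Lemma A.1 with $m_t=-\gamma/2$ gives a $(1+\gamma)$-implementation whose offers are at most $f+\gamma\mathbf 1$. □

To prove hardness of $\mathrm{Gap}(\rho)$, we choose $C>\rho$, take $\gamma$ with $\rho(1+\gamma)\le C$, and divide the constructed payoffs by $1+\gamma$. A pure run then gives a $1$-implementation, and a $\rho$-implementation gives a $(C,\gamma)$-run.

Our equations will come from a 3-CNF formula $\varphi$. A *level-$K$ family* specifies a distribution $\theta_S$ on $\{0,1\}^S$ for each set $S$ of at most $K$ variables. The distributions have consistent marginals and give zero mass to assignments that falsify a clause contained in $S$. For fixed $K$, these are polynomially many equations of the permitted form.

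**Lemma B.2.** *Consider a level-$K$ family and an integer $r\ge3$.*

*(i) Suppose $\varphi$ is unsatisfiable, $|S|+3\le K$, and $\theta_S(a)>0$. Conditional on $a$, some variable takes each value with probability at least $1/3$.*

*(ii) If $\varphi$ is unsatisfiable and $K\ge r^2$, some $S$ with $|S|\le r^2$ has $\max_a\theta_S(a)\le1/r$.*

*(iii) Suppose $K\ge r^2$ and every $\theta_S$ has at most $r$ atoms. There is a nonempty set $\mathcal Z$ of at most $r$ satisfying assignments such that $\operatorname{supp}\theta_S=\{z|_S:z\in\mathcal Z\}$ whenever $|S|\le r$.*

*Proof.* If (i) fails, each variable has a value of conditional probability above $2/3$. By a union bound, the variables of any clause take these values together with positive probability. These values therefore satisfy $\varphi$, a contradiction.

For (ii), start with $S=\emptyset$. In each round, add a variable supplied by (i) for every atom of mass above $1/r$. A round adds at most $r-1$ variables and reduces the largest mass $p$ to at most $\max\{1/r,2p/3\}$. Since $(2/3)^r\le1/r$, at most $r$ rounds are needed. Throughout, $|S|+3\le r^2$.

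For (iii), start with $S_0=\emptyset$. While adding at most $r$ variables can increase the number of atoms, add them. This happens at most $r-1$ times, so $|S_0|\le r(r-1)$. At termination, each atom on $S_0$ has a unique extension to $S_0\cup S$ for every $|S|\le r$. Its single-variable extensions define a full assignment, which agrees with all these extensions by consistency. Let $\mathcal Z$ collect the full assignments. They have the stated projections, and they satisfy every clause because $r\ge3$. □

In the next two appendices, $\kappa:=4\gamma+6M/r$. Suitable constants $\gamma$ and $r$ make $\kappa$ arbitrarily small.

## C TIGHTNESS OF THE POLYNOMIAL-TIME THRESHOLD

This appendix completes the proofs of Theorem 3.1 and Proposition 3.3.

Let $T$ be finite or infinite, and fix $1\le\rho<C<\rho_T$. By (3.1), some finite $j\le T$ satisfies
$$\Delta:=H_1-C+\sum_{t=2}^j\lambda^{t-1}(2H_t-C)>0.$$
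Choose $\gamma$ and $r$ so that $j\kappa<\Delta$.

A *rent block* has two registers $p_\ell,q_\ell$ for each mode $\ell$, all fixed by $\pi$. For a mode $a$, put
$$\mathrm{Hi}(a)=\{p_a\}\cup\{q_\ell:\ell\ne a\},\qquad\mathrm{Lo}(a)=\{q_a\}\cup\{p_\ell:\ell\ne a\}.$$
At date $t$, every register of the block has the following tests in mode $a$:
$$w(x)-w(y)\ge H_t,\qquad x\in\mathrm{Hi}(a),\ y\in\mathrm{Lo}(a).$$
Any constant mode $a$ passes these tests with cap $1$. Offering the indicator of $\mathrm{Hi}(a)$ makes both $\Psi_t$ and $w$ equal to $H_t$ on $\mathrm{Hi}(a)$ and to $0$ on $\mathrm{Lo}(a)$. A diffuse mixture of modes cannot pass them, even with cap $C$.

**Lemma C.1.** *No $(C,\gamma)$-run has a rent block in which every mode has probability at most $1/r$ at all dates $1,\dots,j$.*

*Proof.* Suppose otherwise, and define
$$D_t=\min_\ell\big(\Psi_t(q_\ell)-\Psi_t(p_\ell)\big),\qquad E_t(a)=\max_{\mathrm{Lo}(a)}\Psi_t-\min_{\mathrm{Hi}(a)}\Psi_t.$$
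We have $E_t(a)\ge D_t$ for every $a$. At most one mode has $E_t(a)<0$. Indeed, that inequality gives $\Psi_t(q_a)<\Psi_t(p_a)$, whereas $E_t(a')<0$ for $a'\ne a$ gives the reverse. Hence $E_t(a)\ge D_t^+$ for all but at most one mode.

Fix $t\le j$ and $\ell$. For a used mode $a\ne\ell$, the tests and payment bounds give
$$w_{t,q_\ell,a}(q_\ell)\ge\lambda\max_{\mathrm{Lo}(a)}\Psi_{t+1}+H_t-\gamma,$$
$$w_{t,p_\ell,a}(p_\ell)\le C+\lambda\min_{\mathrm{Hi}(a)}\Psi_{t+1}-H_t+\gamma.$$
Outside at most two modes, the difference of the left sides is therefore at least $2H_t-C+\lambda D_{t+1}^+-2\gamma$. The exceptional modes have total probability at most $2/r$ and fall short of this bound by at most $3M$. Averaging with (B.1) and minimizing over $\ell$ yields
$$D_t\ge2H_t-C+\lambda D_{t+1}^+-\kappa.\tag{C.1}$$

At date $1$, at least $r$ modes are used, so one of them has $E_2(a)\ge D_2^+$. Its tests imply $C-\lambda E_2(a)\ge H_1-\gamma$. Thus
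$$0\ge H_1-C+\lambda D_2^+-\kappa.$$
Substitute (C.1) for $t=2,\dots,j$ and discard the term containing $D_{j+1}^+\ge0$. This gives $0\ge\Delta-j\kappa$, a contradiction. □

**Lemma C.2.** *For finite or infinite $T$ and $1\le\rho<\rho_T$, $\mathrm{Gap}(\rho)$ is NP-hard.*

*Proof.* Given a 3-CNF formula, put $K=jr^2$. Create a rent block with modes $\{0,1\}^S$ for each $|S|\le K$, and impose the level-$K$ equations. A satisfying assignment gives a pure run with constant modes.

Suppose the formula is unsatisfiable and a $(C,\gamma)$-run exists. Lemma B.2(ii) supplies a set $S_t$ at each date $t\le j$. Their union has at most $K$ variables. By consistency, every assignment to that union has probability at most $1/r$ at each of these dates. This contradicts Lemma C.1. Lemma B.1 completes the reduction. □

*Proof of Theorem 3.1.* Part (i) is Lemma A.2. Part (ii) follows from Lemmas A.4 and C.2.

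For (iii), take one rent block with $r$ modes and equations making their probabilities equal. By Lemma C.1, the instance of Lemma B.1 has no $C$-implementation.

The proof of Lemma B.1(i) uses the equations only to check flows. For each mode $a$, it therefore gives a contract with cap $1+\gamma$ that induces main action $a$ at every register and date. Draw $a$ uniformly at date $1$, independently of the initial state. Announce it and use its contract thereafter.

Conditional on any $a$, the mass $\nu_t(x)$ of a register satisfies $\nu_{t+1}(x)=(1-\eta)\nu_t(x)+\eta/n$. It thus remains $\mu(x)=1/n$. Each mode is consequently played by a fraction $1/r$ of every register. These frequencies solve the equations, so the aggregate distribution remains $\mu$. Dividing payoffs by $1+\gamma$ proves (iii). □

*Proof of Proposition 3.3.* Part (i) is in Lemma A.4. For (ii), let $C=2\rho$, and take a 3-CNF formula $\varphi$ with $d$ variables. Use two-register blocks for its level-$3$ family, with $\pi$ the identity. Call the registers of block $\{i\}$ by the names $u_{i,0},u_{i,1}$. For each $i$, add $N$ two-register *reader blocks*, with equations copying the distribution of block $\{i\}$. There are two kinds of test.

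- At date $2$, register $u_{i,a}$ in mode $a$ tests $w(u_{i,a})-w(u_{i,1-a})\ge1$.
- At date $1$, a reader $v$ for $i$ in mode $a$ tests $w(v)-w(u_{i,1-a})\ge0$.

Apply Lemma B.1 with $\gamma=\min\{1/n,\lambda/36\}$. The number of states $n$ does not depend on $\gamma$, and $\mu$ is uniform.

A satisfying assignment $z$ gives a pure run that pays only at date $2$: it pays $1$ for remaining at $u_{i,z_i}$. The resulting offers are at most $f+\gamma\mathbf 1$. By (B.2), they have $W\le d/n+4\gamma\le(d+4)/n=:B$.

If $\varphi$ is unsatisfiable, consider any $C$-implementation. By Lemma B.2(i), some variable $i$ has both values with probability at least $1/3$ at date $1$. The date-$2$ tests give $\Psi_2(u_{i,0})+\Psi_2(u_{i,1})\ge1-3\gamma$. Each of its $2N$ readers therefore has
$$\Psi_1(v)\ge\tfrac{\lambda}{3}(1-3\gamma)-2\gamma\ge\lambda/4.$$
All used actions have zero payoff, so $W\ge\mu\cdot\Psi_1\ge N\lambda/(2n)$.

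The ratio of the two bounds is $N\lambda/(2d+8)$ and is unaffected by rescaling. The number of states, including date labels, is at most $N\cdot\mathrm{poly}(|\varphi|)$. Taking $N$ to be a sufficiently large polynomial in $|\varphi|$ makes the ratio exceed $n^{1-\varepsilon}$. □

## D TIGHTNESS OF THE PERIOD-TWO THRESHOLD

This appendix shows that, below $\rho_{\mathrm{alt}}$, rents can force consecutive stage contracts to encode consecutive steps of a computation.

**Lemma D.1.** *For $T=\infty$ and $1\le\rho<\rho_{\mathrm{alt}}$, $\mathrm{Gap}(\rho)$ is PSPACE-hard, and the lower bound on stage contracts in Theorem 3.2(ii) holds.*

*Proof.* It is PSPACE-hard to decide whether a partial map $F$ on $\{0,1\}^d$, given by a circuit, has an infinite orbit. To see this, run a polynomial-space machine alongside a counter whose range exceeds its running time, keeping halted configurations fixed. At overflow, restart from the initial configuration if the machine has accepted, and leave $F$ undefined otherwise.

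Write a 3-CNF formula $\varphi_0$ on variables $z=(x,y,\text{gate values})$ whose solutions project to the pairs $y=F(x)$. Add a disjoint primed copy of these variables, and let $\varphi=\varphi_0(z)\wedge(y'=x)$. For a set $S$ of unprimed variables, let $S'$ be its copy.

Fix $\rho<C<\rho_{\mathrm{alt}}$. Choose $k\ge2$ so that $h:=\sum_{i=0}^{k-1}\lambda^i$ satisfies $C<1+2\lambda h/(1+\lambda)$. Then choose $\gamma$ and $r$ so that
$$(1+\lambda)C<1+\lambda+2\lambda h-2\kappa.\tag{D.1}$$

**Construction.** Use the blocks and equations of the level-$r^2$ family for $\varphi$. Each block has two *idle* registers fixed by $\pi$. Let $o$ be an idle register of the empty block.

For each nonempty unprimed $S$ and each $\ell\in\{0,1\}^S$, add two chains $p^0,\dots,p^{k-1}$ and $q^0,\dots,q^{k-1}$ to block $S'$. We suppress their indices $S,\ell$. The map $\pi$ advances along each chain and sends its last register to $o$. Impose these tests.

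| Register | Mode | Test |
|---|---|---|
| $p^0$ | $a\ne\ell$ | $w(o)-w(p^1)\ge1$ |
| $q^0$ | $a\ne\ell$ | $w(q^1)-w(o)\ge h$ |
| idle registers of $S$ | $\ell$ | $w(p^0)-w(q^0)\ge1+\lambda h$ |

**An infinite orbit gives a pure run.** Take solutions $z_0,z_1,\dots$ of $\varphi_0$ with $y(z_{t-1})=x(z_t)$. At date $t$, assign $z_t$ to the unprimed variables and $z_{t-1}$ to the primed ones.

For a given $S,\ell$, let $\chi_t$ indicate that $z_{t-1}|_S=\ell$, with $\chi_t=0$ for $t\le0$. At date $t$, pay $\chi_{t-i}$ for the move from $p^i$ to $\pi p^i$, and pay $1-\chi_{t-i}$ for the move from $q^i$ to $\pi q^i$. At $p^0$, also offer $1$ for reaching $o$. At an idle register of $S$ in mode $\ell$, offer $1$ for reaching $p^0$. All other payments are zero.

Only payments along $\pi$ affect values. Idle registers thus have value zero, while
$$\Psi_t(p^0)=h\chi_t,\qquad\Psi_t(q^0)=h(1-\chi_t).$$
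The first two tests apply when $\chi_t=0$, and the third applies when $\chi_{t+1}=1$. All three hold with equality.

**A $(C,\gamma)$-run gives an infinite orbit.** We claim that, for every nonempty unprimed $S$,
$$\theta_{t,S}(\ell)>0\quad\Longrightarrow\quad\theta_{t+1,S'}(\ell)\ge1/r.\tag{D.2}$$
Suppose this fails. At date $t+1$, each used mode $a\ne\ell$ satisfies
$$w_{t+1,q^0,a}(q^1)\ge\lambda\Psi_{t+2}(o)+h-\gamma,\qquad w_{t+1,p^0,a}(p^1)\le C+\lambda\Psi_{t+2}(o)-1+\gamma.$$
Mode $\ell$ has probability below $1/r$, so (B.1) gives
$$\Psi_{t+1}(q^0)-\Psi_{t+1}(p^0)\ge h+1-C-\kappa.$$
The third test at date $t$ then requires $C-\lambda(h+1-C-\kappa)\ge1+\lambda h-\gamma$. This contradicts (D.1).

By (D.2), each unprimed $\theta_{t,S}$ has at most $r$ atoms. Lemma B.2(iii), applied to $\varphi_0$, gives a set $\mathcal Z_t$ of solutions at each date.

Every $z\in\mathcal Z_t$ has a successor $\tilde z\in\mathcal Z_{t+1}$ with $x(\tilde z)=y(z)$. Otherwise, choose a set $I$ of at most $r$ coordinates on which $y(z)$ differs from each $x(\tilde z)$. The assignment $y(z)|_I$ has positive probability on $y_I$ at date $t$. By (D.2), it has positive probability on $y'_I$ at date $t+1$. Since $2r\le r^2$, the clauses $y'=x$ give it positive probability on $x_I$ at that date. This contradicts the projection property of $\mathcal Z_{t+1}$.

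Following successors gives an infinite orbit, and Lemma B.1 proves hardness.

Finally, take $F(x)=x+1\bmod2^d$. The instance is $1$-implementable and has $n=d^{O(1)}$ states. In any $\rho$-implementation, the sets $\mathcal Z_t$ together cover all $2^d$ values of $x$. With fixed choices in Lemma B.2, each stage contract determines one set of size at most $r$. At least $2^d/r$ stage contracts are therefore used. □

## E UNDECIDABILITY AT THE ORIGINAL CAP

With no slack in the cap, incentive constraints can determine continuation values exactly. We use them to simulate a planar map.

Let $D\subseteq[0,1]^2$ be a union of closed rational rectangles $D_1,\dots,D_m$. Let $F:D\to\mathbb R^2$ agree with a rational affine map $F_i$ on each $D_i$. A *backward orbit* is an infinite sequence in $D$ with $x_t=F(x_{t+1})$.

**Lemma E.1.** *For every rational $\lambda\in(0,1)$, one can compute a finite seven-state instance whose constant target is $1$-implementable if and only if $F$ has a backward orbit.*

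*Proof.* The states are $\bot,\top,o_1,o_2,q,p_1,p_2$. The target $\mu$ is uniform on the last six. State $\bot$ is absorbing, with one action of payoff $0$. Fix $\varepsilon=1/100$, a rational $\sigma\in(1,1/\lambda)$, and distinct rationals $\tau_1,\dots,\tau_m\in[1/3,2/3]$.

**Construction.** We specify each *main action* by its total payoff $G(w)=b+P\cdot w$.

- Each of $\top,o_1,o_2$ has one main action, with $G(w)=-\frac14+\mu\cdot w$.
- State $q$ has one, with $G(w)=-\frac7{12}+\mu\cdot w$.
- State $p_j$ has one for each $i\le m$, with $G(w)=-\frac12+\mu\cdot w+\varepsilon(2\tau_iv_j(w)-\tau_i^2)$. Here $v_1(w)=w(\top)-w(o_1)$ and $v_2(w)=1-v_1(w)$.

Each transition is positive on the six occupied states and zero at $\bot$.

Write $u=w-w(\bot)\mathbf 1$. A *test* is now a rational inequality $c\cdot u\ge c_0$ on the six occupied coordinates, with $\sum_sc(s)>0$. For each test of a main action, add a shadow action with total payoff $G(w)-\eta(c\cdot u-c_0)$. For small $\eta>0$, its transition is a probability vector with positive mass at $\bot$. Since $\mu(\bot)=0$, no implementation uses a shadow. Each used main action therefore passes its tests.

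Every main action has the test $u(\top)\ge1$. At $\top$, add the test $\sigma(u(\top)-1)\ge G(u)$. Put
$$\bar u=\tfrac12\big(u(p_1)+u(p_2)\big),\qquad\xi(u)=\big(u(p_1),u(p_2)\big)/(\lambda\varepsilon).$$
We also impose the following conditions.

| Main action | Conditions |
|---|---|
| at $\top,o_1,o_2$ | $G(u)=0$ |
| at $q$ | $\bar u-u(q)\ge1$ |
| action $i$ at $p_j$ | $u(q)-\bar u\ge1,\quad\xi(u)\in D_i,\quad G(u)=\varepsilon F_i(\xi(u))_j$ |

Each condition is a finite list of affine inequalities of the form $\ell(u)\ge0$. Turn each into a test by adding a sufficiently large positive multiple of $u(\top)-1$ to its left side.

**An implementation gives a backward orbit.** Values at $\bot$ are nonnegative, so $w(\bot)\ge0$ for every offer. At $\top$,
$$G(w)=G(u)+w(\bot)\le\sigma\big(w(\top)-1\big)\le\sigma\lambda\Psi_{t+1}(\top).$$
Hence $\Psi_t(\top)\le\sigma\lambda\Psi_{t+1}(\top)$. Boundedness and $\sigma\lambda<1$ imply $\Psi_t(\top)\le0$ for all $t$.

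The test $u(\top)\ge1$ now forces $w(\top)=1$, $w(\bot)=0$, and $\Psi_{t+1}(\top)=0$. Thus $u=w$, the added multiples vanish, and all conditions in the table hold exactly. In particular, $o_1$ and $o_2$ have value zero.

The two opposite inequalities involving $q$, together with the cap, force
$$\Psi_{t+1}(q)=\tfrac12\big(\Psi_{t+1}(p_1)+\Psi_{t+1}(p_2)\big).$$
They then force $f(q)=1$ and $f(p_1)=f(p_2)=0$ in offers made at $p_1$ and $p_2$. Put $x_t=(\Psi_t(p_1),\Psi_t(p_2))/\varepsilon$. These offers have $\xi(u)=x_{t+1}$, so $x_{t+1}\in D$ and $x_t=F(x_{t+1})$. The sequence $(x_t)_{t\ge2}$ is a backward orbit.

**A backward orbit gives an implementation.** Prescribe values $\varepsilon x_t$ at $(p_1,p_2)$, their average at $q$, and zero elsewhere. At date $t$, select the same action $i$ at $p_1$ and $p_2$, with $x_{t+1}\in D_i$. Their transition perturbations cancel, so $\mu$ is preserved.

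Use the zero offer at $\bot$. At every other origin, set $f(\top)=1$. At $q$, also set $f(p_1)=f(p_2)=1$. At $p_j$, set $f(q)=1$ and choose $f(o_1)\in[1/3,2/3]$ so that $v_j(w)=\tau_i$. Set all remaining payments except $f(o_2)$ to zero.

At each occupied origin, choose $f(o_2)$ to make $G(w)$ equal the prescribed value. This payment is within $15\varepsilon$ of $1-f(o_1)$ at $p_j$, and within $15\varepsilon$ of $1/2$ elsewhere. It therefore lies in $[0,1]$.

All tests of the selected actions hold. At $p_j$, action $i$ beats main action $i'$ by $\varepsilon(\tau_i-\tau_{i'})^2$. Since $u\in[0,2]^\Omega$, a computable choice of $\eta$, independent of the orbit, keeps every shadow's gain below these margins. The selected actions are thus best responses, and the prescribed bounded values solve (2.2). □

*Proof of Theorem 3.2.* Part (iv) is Lemma A.2. Part (iii) follows from Lemmas A.3 and C.2. Part (ii) follows from Lemmas A.4 and D.1.

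For (i), we use the theorem of Hooper (1966): it is undecidable whether a Turing machine has a configuration, with arbitrary state and infinite tape contents, from which it never halts.

Number the machine states by integers $k\ge0$, and encode the tape symbols by the even digits of an even base $B$. Encode a configuration by $(2k+y_1,y_2)$. The base-$B$ digits of $y_1$ list the tape to the left of the head. Those of $y_2$ list the scanned symbol and the tape to its right. For each nonhalting combination of state $k$, left symbol $l$, and scanned symbol $l'$, take the rectangle
$$[2k+l/B,\ 2k+(l+1)/B]\times[l'/B,\ (l'+1)/B].$$
These rectangles are disjoint. On each, one machine step removes and prepends digits, which is a rational affine map.

A nonhalting run gives an infinite forward orbit. Conversely, decode any coordinate $y\in[0,1]$ as follows. While $y\in[l/B,(l+1)/B]$ for an even digit $l$, output $l$ and replace $y$ by $By-l$. If this process stops, pad with zeros. Decoding commutes with the digit operations on the rectangles, so an infinite orbit gives a nonhalting run.

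Rescale the domain into $[0,1]^2$. The map is continuous on a compact set. An infinite forward orbit and a backward orbit therefore each exist exactly when there are arbitrarily long finite orbits. Lemma E.1 proves undecidability.

For the last claim, let $D=[0,1]^2\setminus(1/4,3/4)^2$. Let $F$ rotate about $(1/2,1/2)$ through the angle with cosine $3/5$ and sine $4/5$. The circle of radius $1/2$ lies in $D$, so the instance is $1$-implementable. The angle is an irrational multiple of $\pi$, so every backward orbit consists of infinitely many points on a circle.

In any $1$-implementation, the condition $G(u)=0$ at $o_1$ gives, almost surely,
$$\mu\cdot f=\tfrac14-\tfrac{\lambda\varepsilon}{4}\,(x_{t+1,1}+x_{t+1,2}).$$
A line meets a circle in at most two points, so the right side takes infinitely many values as $t$ varies. Every $1$-implementation thus uses infinitely many payment vectors. □
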